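# How Often Wasserstein DRO Reduces Exactly: Sharp Exponential Bounds for Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Li and Mao characterized the losses whose worst-case risk over a Wasserstein ball reduces exactly to one dimension for every monotone law-invariant risk functional. We ask how much of a decision class can consist of such losses. Consider a linear model with finitely many Lipschitz features whose gradients are orthonormal under the Gaussian measure. Let $\omega$ be the share of weight directions that reduce exactly, and let $\nu$ be the total squared distance of the features from the affine functions. For $m$ even features, $\nu=m$. We prove that $\omega\le 2^{-\nu}$ for the Euclidean ground norm, and for every $\ell_a$-norm, $1<a<\infty$, whose dual exponent is not an integer. The bound is attained at every integer $\nu$. For an arbitrary smooth ground norm we prove $\omega\le2^{-\nu/2}$, and we construct smooth norms showing that the exponent $1/2$ is optimal. For the $\ell_1$-norm there is no dimension-free decay. The Euclidean bound rests on a commutation property of the feature Hessians and on a sharp inequality for Gaussian measures of cones.

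## 1 Introduction

Wasserstein distributionally robust optimization (DRO) selects a loss from a decision class $\mathcal F$ by solving

$$\min_{f\in\mathcal F}\ \sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\xi)).\tag{1}$$

Here $\rho$ is a law-invariant risk functional, and $\mathbb B_p(F_0,\varepsilon)$ is the type-$p$ Wasserstein ball for a ground norm $\|\cdot\|$ on $\mathbb R^n$. The inner problem becomes one-dimensional when, for some $c_f\ge0$ and all $F_0$ and $\varepsilon$,

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\xi))=\sup_{G\in\mathbb B_p(f_\#F_0,\,c_f\varepsilon)}\rho^G(X).\tag{2}$$

This *projection equivalence* holds for affine losses (Wu et al. (2022)). Huang, Li and Mao (2026, Theorem 2) proved that it holds for all monotone $\rho$ if and only if $f$ is Lipschitz and

$$\sup_{\|y\|\le\varepsilon}f(x+y)-f(x)=\mathrm{Lip}(f)\,\varepsilon\qquad\text{for all }x\in\mathbb R^n,\ \varepsilon>0.\tag{3}$$

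We call such a loss *exactly reducible*. Many nonlinear losses have this property.

To use the reduction in (1), however, one needs it throughout $\mathcal F$. A standard choice of $\mathcal F$ is a linear model $f_\theta=\theta_1\varphi_1+\dots+\theta_m\varphi_m$ with fixed features $\varphi_i$. If the features are affine, every weight vector $\theta$ works. If $\varphi_i(x)=|x_i|$ and the norm is Euclidean, only $\theta\ge0$ works, which is a share $2^{-m}$ of all directions. Could better nonlinear features, perhaps on a space of much higher dimension, keep a larger share?

For the Euclidean norm they cannot. Section 2 defines the exactly reducible share $\omega$ of a model and its nonlinearity $\nu\in[0,m]$. The table lists the bounds, all of which are independent of $n$.

| Ground norm | Bound | Sharpness |
|---|---|---|
| Any smooth norm | $\omega\le2^{-\nu/2}$ | attained within a factor $3m$ by suitable norms |
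| $\ell_2$, or $\ell_a$ with $1<a<\infty$ and $\frac a{a-1}\notin\mathbb N$ | $\omega\le2^{-\nu}$ | attained at every integer $\nu$ |
| $\ell_1$ | $\omega\le1$ | approached at every integer $\nu$ |

Earlier work on exact reformulations gives conditions on one loss at a time. Sufficient conditions appear in Shafieezadeh-Abadeh et al. (2019), Gao et al. (2024) and Chu et al. (2024). Necessary and sufficient ones appear in Wu et al. (2022), Huang et al. (2026) and, for quantile regression, Zhang et al. (2026).

The closest geometric work we know is that of Manecke and Sanyal (2020). They show that the inscribed polytopes in $\mathbb R^n$ with a given normal fan form, up to translation, a cone of dimension at most $n$. When the sphere is centered at the origin, the support functions of these polytopes are exactly reducible for the Euclidean norm. Their theorem therefore anticipates the elementary restriction $m\le n$ in Theorem 1. Inequality (A3) below has the form of the Fan–Theobald–von Neumann inequality, which Gowda and Jeong (2022) take as an axiom. We know of no earlier bound on the share $\omega$.

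**Our contributions.**

1. **A sharp bound for standard norms.** For the norms in the second row of the table, each unit of nonlinearity halves the largest possible share (Theorem 3). The features need only be Lipschitz.
2. **The optimal exponent over smooth norms.** A specially designed smooth norm can improve the exponent from $1$ to $1/2$, and no smooth norm does better (Theorems 1 and 2).
3. **An inequality for cones.** We extend the Brascamp–Lieb bound on the solid angle of a cone from sums of squares to sums of products of nonnegative linear forms, with the same constant (Theorem 4).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of the ground norm, and $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$. The vector $Z$ is standard Gaussian in $\mathbb R^n$. The dual of a cone $C$ is $C^*=\{\alpha:\alpha^\top\theta\ge0\text{ for all }\theta\in C\}$.

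The ground norm is *smooth* if each $v\ne0$ has a unique norming functional, that is, a unique $u$ with $\|u\|_*=1$ and $u^\top v=\|v\|$. Equivalently, the dual norm is strictly convex. The $\ell_a$-norms with $1<a<\infty$ are smooth.

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz.*

*(i) If $f$ is convex and $\|\nabla f\|_*$ is constant almost everywhere, then $f$ is exactly reducible.*

*(ii) If $f$ is exactly reducible, then $\|\nabla f(x)\|_*=\mathrm{Lip}(f)$ wherever $f$ is differentiable.*

*(iii) If $f$ is exactly reducible and the norm is smooth, then $f$ is convex.*

Part (iii) uses an argument familiar from the eikonal equation; see Caffarelli and Crandall (2010).

**Remark 1.** Huang et al. (2026, Example 1(iv)) list the nonconvex function $(2|x_2|-|x_1|)/\sqrt5$ as satisfying (3) for the Euclidean norm. It does not: at $x=(0,1)$ the left side of (3) equals $2\varepsilon/\sqrt5$, whereas $\mathrm{Lip}(f)=1$. The results we quote from that paper do not depend on this example.

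A *linear model* is a Lipschitz map $\varphi:\mathbb R^n\to\mathbb R^m$ whose components are linearly independent modulo constants. Its losses are $f_\theta=\theta^\top\varphi$. Let $D$ be the full-measure set on which $\varphi$ is differentiable. For $x\in D$, let $U_x$ be the $n\times m$ matrix with columns $\nabla\varphi_i(x)$, so that $\nabla f_\theta(x)=U_x\theta$.

The matrix $\Sigma=\mathbb E[U_Z^\top U_Z]$ is positive definite. Replacing $\varphi$ by $\Sigma^{-1/2}\varphi$ leaves the set of losses unchanged, so we normalize to $\Sigma=I$ unless stated otherwise. Define

$$\Theta=\{\theta:f_\theta\text{ is exactly reducible}\},\qquad C=\{\theta:f_\theta\text{ is convex}\},$$

$$Q=I-(\mathbb EU_Z)^\top(\mathbb EU_Z).$$

Both sides of (3) are continuous in $\theta$, so $\Theta$ is a closed cone. The set $C$ is a closed convex cone. The matrix $Q$ is the Gram matrix of the centered gradients, and $0\preceq Q\preceq I$.

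The *exactly reducible share* and the *nonlinearity* of the model are

$$\omega=\gamma_m(\Theta),\qquad \nu=\operatorname{tr}Q=\sum_{i=1}^m\ \min_{\ell\text{ affine}}\mathbb E\,|\nabla(\varphi_i-\ell)(Z)|^2.$$

Thus $\omega$ is the fraction of the unit sphere that lies in $\Theta$. Both quantities depend only on the span of the features. We have $\nu=0$ exactly when all features are affine, and $\nu=m$ when all features are even functions. Condition (3) is invariant under translation and dilation, so every bound below also holds with $Z$ replaced by $x_0+\sigma Z$, $\sigma>0$.

## 3 The Share of Exactly Reducible Losses

We treat all smooth norms first, then the $\ell_a$-norms, and finally the nonsmooth $\ell_1$-norm.

### 3.1 Smooth Norms

**Theorem 1.** *For every smooth ground norm and every linear model,*

$$\omega\le\det(I+Q)^{-1/2}\le2^{-\nu/2}.$$

*Moreover, $\omega=0$ if $m>n$.*

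The proof of the inequality uses only that exactly reducible losses are convex. One might expect the much stronger condition (3) to force a better exponent. For general smooth norms it does not.

**Theorem 2.** *For every $m\ge2$ and $\delta>0$, there exist a dimension $n$, a smooth norm on $\mathbb R^n$ and a linear model with $m$ features such that*

$$\nu\ge m-\delta\qquad\text{and}\qquad\omega\ge\frac{2^{-\nu/2}}{3m}.$$

The construction has $n=2^{m-1}+m+1$. Its features approximate quadratic forms given by the identity and by anticommuting matrices, and the norm is built to fit them.

### 3.2 The Euclidean and $\ell_a$-Norms

For the usual norms, exact reducibility forces the Hessians of the features to commute. This doubles the exponent and gives our main result.

**Theorem 3.** *Let the ground norm be $\ell_a$, $1<a<\infty$, and suppose that $b=a/(a-1)$ equals $2$ or is not an integer. Then every linear model satisfies*

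$$\omega\le2^{-\nu}.$$

*For $0\le k\le m\le n$, equality holds with $\nu=k$ for $\varphi(x)=(|x_1|,\dots,|x_k|,x_{k+1},\dots,x_m)$.*

The hypothesis covers every $a\in[2,\infty)$. The proof combines two statements. The first turns commutation into a property of $Q$.

**Proposition 1.** *Under the hypothesis of Theorem 3, if $\omega>0$, then $Q=\sum_j\alpha_j\beta_j^\top$ for finitely many $\alpha_j,\beta_j\in C^*$.*

The second concerns arbitrary cones and matrices.

**Theorem 4.** *Let $C\subseteq\mathbb R^m$ be a closed convex cone, and let $Q\preceq I$ be symmetric. If $Q=\sum_j\alpha_j\beta_j^\top$ for finitely many $\alpha_j,\beta_j\in C^*$, then*

$$\gamma_m(C)\le2^{-\operatorname{tr}Q}.$$

When $\alpha_j=\beta_j$ for all $j$, this follows directly from Ball's (1989) form of the Brascamp–Lieb inequality. In general, each product is a difference of two squares. We absorb the negative squares into the Gaussian density, and use a fixed point to arrange that this does not decrease the measure of the cone.

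**Example 1.** Take the Euclidean norm. In each case $\Theta$ is found from Lemma 1.

(i) *Group norms.* If $\varphi_i(x)=|x^i|$ for disjoint blocks of coordinates $x^1,\dots,x^m$, then $\Theta=\mathbb R^m_+$ and $\nu=m$. Equality holds in Theorem 3.

(ii) *Order statistics.* If $\varphi(x)$ is the decreasing rearrangement of $x$, then $\Theta=\{\theta_1\ge\dots\ge\theta_n\}$. Here $\nu=n-1$ and $\omega=1/n!$.

(iii) *Weak nonlinearity.* On $\mathbb R^m\times\mathbb R^m$, take the unnormalized features $t|x_i|+y_i-\frac1m\sum_jy_j$, with $t>0$. No nonzero combination is affine, and the exactly reducible weights are $\theta\ge0$. We have $\Sigma=t^2I+\Pi$, where $\Pi$ projects onto $(1,\dots,1)^\perp$. As $t\downarrow0$,

$$\omega\to\tfrac12\qquad\text{and}\qquad\nu=1+\frac{(m-1)t^2}{1+t^2}\to1.$$

Hence $\nu$ cannot be replaced by the number of nonaffine features.

### 3.3 The $\ell_1$-Norm

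Smoothness cannot be dropped from Theorem 1. This can be seen with losses of the type in Huang et al. (2026, Proposition 1(a)).

**Proposition 2.** *For every integer $k\ge1$ and $\delta>0$, there is a linear model on some $(\mathbb R^n,\|\cdot\|_1)$ with $\nu=k$ and $\omega\ge1-\delta$.*

## 4 Consequences for Regularization and Classification

Let $1<p<\infty$ and $q=p/(p-1)$. Consider the distortion risk measure $\rho_h(X)=\int_0^1\mathrm{VaR}_u(X)\,\mathrm dh(u)$, where $h$ is a convex distortion function with $\|h'\|_q<\infty$. Expectation and CVaR at levels below $1$ are examples. Say that $\theta$ *admits exact regularization* if there is $c\ge0$ such that

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho_h^F(f_\theta(\xi))=\rho_h^{F_0}(f_\theta(\xi))+c\,\varepsilon$$

for all $\varepsilon>0$ and all $F_0$ with finite $p$th moment.

**Corollary 1.** *The weights that admit exact regularization have Gaussian measure at most $2^{-\nu/2}$ for a smooth norm, and at most $2^{-\nu}$ for the norms of Theorem 3. If the norm is Euclidean and this measure is positive, then these weights form the convex cone $C$, and $c=\|h'\|_q\,|\theta|$.*

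In the last case, problem (1) over any convex subset of $C$ is a convex program with a Euclidean penalty, as it is for affine features. Nonlinear features leave the form of the penalty intact and shrink the set of weights on which it is exact.

For binary classification, exact reduction for all monotone $\rho$ holds precisely when both $f$ and $-f$ satisfy (3) (Huang et al. (2026, Proposition 10)). Under a smooth norm, Lemma 1 then makes $f$ affine, so the corresponding share is zero whenever $\nu>0$. Under the $\ell_1$-norm, the weights used to prove Proposition 2 satisfy both conditions.

## 5 Conclusion

Exact reduction extends to nonlinear losses, but under a smooth norm it covers only an exponentially small part of a linear model, with exponent proportional to the nonlinearity. The optimal constant in the exponent is $1$ for the Euclidean norm and $1/2$ over all smooth norms.

Two cases are not settled here. For $a\in\{3/2,4/3,5/4,\dots\}$, we know only that the optimal constant for $\ell_a$ lies in $[1/2,1]$. Our bounds also do not address coherent risk measures with $p=1$, for which a condition weaker than (3) suffices (Huang et al. (2026, Theorem 4)).

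## A Appendix: Proofs of the Main Results

We use the following published results.

**(F1) Prékopa–Leindler** (Prékopa (1973)). If measurable $u,v,w\ge0$ on $\mathbb R^m$ satisfy $u(x)v(y)\le w(\frac{x+y}2)^2$ for all $x,y$, then $\int u\int v\le(\int w)^2$. Also, convolutions of log-concave functions are log-concave.

**(F2) Geometric Brascamp–Lieb** (Ball (1989); see also Barthe (1998)). Let unit vectors $e_j\in\mathbb R^m$ and numbers $c_j>0$ satisfy $\sum_jc_je_je_j^\top=I$. Then, for integrable $g_j\ge0$ on $\mathbb R$,

$$\int_{\mathbb R^m}\prod_jg_j(e_j^\top x)^{c_j}\,\mathrm dx\le\prod_j\Big(\int g_j\Big)^{c_j}.$$

**(F3) Alexandrov** (see Villani (2009, Theorem 14.25)). The distributional Hessian of a convex $f:\mathbb R^n\to\mathbb R$ is a measure with positive semidefinite values. Let $H$ be the density of its absolutely continuous part. For almost every $x$,

$$\nabla f(y)=\nabla f(x)+H(x)(y-x)+o(|y-x|)$$

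as $y\to x$ through points of differentiability.

**(F4) Alberti's rank-one theorem** (Alberti (1993)). Let $u:\mathbb R^n\to\mathbb R^N$ have locally bounded variation, and let $D^su$ be the singular part of its derivative. Then the density of $D^su$ with respect to $|D^su|$ has rank one $|D^su|$-almost everywhere.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** (i) The constant value of $\|\nabla f\|_*$ is $L=\mathrm{Lip}(f)$. At any $x$, a limit of nearby gradients is a subgradient $u$ with $\|u\|_*=L$. Choose $v$ with $\|v\|=1$ and $u^\top v=L$. Then $f(x+\varepsilon v)\ge f(x)+L\varepsilon$, which gives (3).

(ii) Divide (3) by $\varepsilon$ and let $\varepsilon\downarrow0$.

(iii) We may assume $\mathrm{Lip}(f)=1$. Fix $x$. By (3), for each $k\in\mathbb N$ there is $v_k$ with $\|v_k\|=1$ and $f(x+kv_k)=f(x)+k$. Pass to a subsequence with $v_k\to v$, and let $u$ be the norming functional of $v$.

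Given $z$, let $u_k$ be a norming functional of $x-z+kv_k$. Since $f$ is $1$-Lipschitz,

$$f(z)\ge f(x)+k-u_k^\top(x-z+kv_k)\ge f(x)+u_k^\top(z-x).$$

Every limit point of $(u_k)$ is a norming functional of $v$, so $u_k\to u$. Thus $f(z)\ge f(x)+u^\top(z-x)$ for all $z$. A function with a subgradient at every point is convex. □

### A.2 Proofs for Section 3.1

Write $S_tu(x)=\mathbb E\,u(x+\sqrt tZ)$. For $t>0$, let $H^t_\theta(x)$ be the Hessian of $S_tf_\theta$ at $x$. The next lemma is a standard Gaussian covariance formula. Its use for convex functions goes back at least to Hu (1997).

**Lemma A1.** *For all $\theta,\eta\in\mathbb R^m$,*

$$\theta^\top Q\eta=\int_0^1\mathbb E\operatorname{tr}\Big[H_\theta^{1-t}(\sqrt tZ)\,H_\eta^{1-t}(\sqrt tZ)\Big]\,\mathrm dt,\tag{A1}$$

*with absolute convergence. In particular, $\theta^\top Q\eta\ge0$ for $\theta,\eta\in C$.*

*Proof.* Let $B$ be a Brownian motion in $\mathbb R^n$ started at $0$. For bounded measurable $u$, Itô's formula for the martingale $S_{1-t}u(B_t)$ gives

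$$u(B_1)-\mathbb Eu(B_1)=\int_0^1\nabla S_{1-t}u(B_t)^\top\mathrm dB_t.$$

Apply the Itô isometry to $u=\partial_jf_\theta$ and $u=\partial_jf_\eta$, and sum over $j$. This gives (A1), and Cauchy–Schwarz gives absolute convergence. For $\theta,\eta\in C$, both Hessians are positive semidefinite, so the trace is nonnegative. □

**Proof of Theorem 1.** By Lemma 1(iii), $\Theta\subseteq C$. We bound $\gamma_m(C)$ by a Gaussian version of the Brunn–Minkowski proof of the isodiametric inequality.

For $\theta,\eta\in C$, put $s=(\theta+\eta)/2$ and $d=(\theta-\eta)/2$. Lemma A1 gives $s^\top Qs-d^\top Qd=\theta^\top Q\eta\ge0$. Since $Q\preceq I$,

$$\tfrac12|\theta|^2+\tfrac12|\eta|^2=|s|^2+|d|^2\ge d^\top(I+Q)d.$$

The point $d$ is the midpoint of $\theta$ and $-\eta$. Hence (F1) applies to

$$u(x)=\mathbb 1_C(x)e^{-|x|^2/2},\qquad v(x)=u(-x),\qquad w(x)=e^{-x^\top(I+Q)x/2}.$$

It yields $\gamma_m(C)\le\det(I+Q)^{-1/2}$. The second inequality follows from $1+\lambda\ge2^\lambda$ on $[0,1]$, applied to the eigenvalues of $Q$.

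Now suppose $m>n$ and $\omega>0$. Fix $x\in D$ and $\eta\ne0$ with $U_x\eta=0$. By Fubini's theorem, some line $\theta+\mathbb R\eta$ meets $\Theta$ in at least three points $\theta+t\eta$. For these three values of $t$ and every $y\in D$, Lemma 1(ii) gives

$$\|U_y\theta+tU_y\eta\|_*=\|U_x\theta\|_*.$$

A sphere of a strictly convex norm contains no three distinct collinear points, so $U_y\eta=0$. Then $f_\eta$ is constant, contrary to the definition of a linear model. □

**Proof of Theorem 2.** Write $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^{m-1}$ and $K_c=\{\theta:|\theta'|\le c\theta_0\}$. The cone $K_1$ has half-angle $\pi/4$, so

$$\gamma_m(K_1)=\frac{\int_0^{\pi/4}\sin^{m-2}s\,\mathrm ds}{\int_0^\pi\sin^{m-2}s\,\mathrm ds}\ge\frac1\pi\int_0^{\pi/4}\sin^{m-2}s\,\cos s\,\mathrm ds=\frac{2^{-(m-1)/2}}{\pi(m-1)}>\frac{2^{-m/2}}{3m}.$$

Fix $c\in(0,1)$ with $\gamma_m(K_c)>2^{-m/2}/(3m)$.

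*Step 1: a homogeneous family that is convex for $\theta\in K_c$.* Let $d=2^{m-1}$ and $A_0=I_d$. For $1\le i\le m-1$, take the usual Clifford matrices

$$A_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-1-i)}.$$

They are symmetric, anticommute and square to $I_d$. Hence $\sum_{i\ge1}\theta_iA_i$ has operator norm $|\theta'|$. Also, $\operatorname{tr}(A_iA_j)=d\,\mathbb 1_{\{i=j\}}$ for all $i,j\ge0$.

Choose $\kappa>0$ with $c(1+3\kappa)\le(1+\kappa^2)^{-3/2}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\kappa,\infty)$, with $|r\chi'(r)|\le\kappa$ and $|r^2\chi''(r)|\le\kappa$. A cutoff that varies slowly enough in $\log r$ has these properties. For $w\in\mathbb R^d$, set

$$\psi_0(w)=\sqrt{1+|w|^2}-1,\qquad\psi_i(w)=\tfrac12\chi(|w|)\,w^\top A_iw\quad(i\ge1).$$

On $\{|w|\le\kappa\}$, the Hessian of $\psi_0$ is at least $(1+\kappa^2)^{-3/2}I$. By the product rule, the Hessian of $\sum_{i\ge1}\theta_i\psi_i$ has norm at most $(1+3\kappa)|\theta'|$ on this ball, and it vanishes outside. So $\sum_{i\ge0}\theta_i\psi_i$ is convex for $\theta\in K_c$.

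For $z=(\tau,w)\in\mathbb R^{1+d}$, define $g_0(z)=|z|-\tau$. For $i\ge1$, define $g_i(z)=\tau\psi_i(w/\tau)$ if $\tau>0$, and $g_i(z)=0$ otherwise. These functions are positively homogeneous of degree one and smooth away from $0$, hence Lipschitz.

Let $\theta\in K_c$ and $g_\theta=\sum_i\theta_ig_i$. On $\{\tau>0\}$, $g_\theta$ is the perspective of a convex function. Outside the cone $\{|w|\le\kappa\tau\}$, it equals $\theta_0g_0$. Its Hessian is therefore positive semidefinite away from $0$. So $g_\theta$ is convex on every line that misses $0$, and by continuity it is convex.

*Step 2: the norm.* For $z\ne0$, let $V_z$ be the matrix with columns $\nabla g_i(z)$. It depends only on $z/|z|$. Choose $L>0$ so that, for all $\theta\in K_c$ and $|z|\ge1/2$,

$$|\nabla g_\theta(z)|\le L\theta_0/2\qquad\text{and}\qquad\nabla^2g_\theta(z)\preceq2L\theta_0I.$$

Let $|y|=|z|=1$ and $\theta\in K_c\setminus\{0\}$. Put $\Delta=V_y\theta-V_z\theta$ and $v=\Delta/(2L\theta_0)$, so that $|v|\le1/2$. Convexity, homogeneity and Taylor's theorem give

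$$(V_y\theta)^\top(z+v)\le g_\theta(z+v)\le(V_z\theta)^\top(z+v)+L\theta_0|v|^2.$$

This rearranges to $4L\theta_0z^\top\Delta+|\Delta|^2\le0$, that is,

$$|V_y\theta-V_z\theta+2L\theta_0z|\le2L\theta_0.\tag{A2}$$

For $(u,\theta)\in\mathbb R^{1+d}\times\mathbb R^m$, define

$$N(u,\theta)^2=\max_{|z|=1}\Big\{|\theta|^2+|u-V_z\theta+2L\theta_0z|^2\Big\}.$$

This is the maximum of a compact family of positive definite quadratic forms, so $N$ is a norm. The maximum is attained at every point, so $N^2$ is strictly convex and $N$ is a strictly convex norm. Equality holds in (A2) at $z=y$. Hence, for $\theta\in K_c$,

$$N(V_y\theta,\theta)^2=|\theta|^2+4L^2\theta_0^2\qquad\text{for every }y\ne0.$$

*Step 3: the model.* Let $e=(1,0)\in\mathbb R^{1+d}$ and $T>0$. On $\mathbb R^{1+d}\times\mathbb R^m$, take the unnormalized features

$$\varphi_i(z,s)=Tg_i(Te+z)+s_i/T,\qquad0\le i\le m-1.$$

Take the ground norm whose dual is $(u,v)\mapsto N(u/T,Tv)$. It is smooth. For $\theta\in K_c$, the loss $f_\theta$ is convex, and its gradient $(TV_{Te+z}\theta,\theta/T)$ has constant dual norm by Step 2. By Lemma 1(i), $f_\theta$ is exactly reducible.

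We have $\nabla g_i(e)=0$ and $\nabla^2g_i(e)=\operatorname{diag}(0,A_i)$. Since $\nabla g_i$ is bounded, and smooth near $e$, the vectors $T\nabla g_i(e+z/T)$ are bounded by a constant times $|z|$. As $T\to\infty$, they converge to $(0,A_iw)$. Dominated convergence gives $\Sigma\to dI$ and $\mathbb EU_Z\to0$.

After normalization, therefore, $\nu\to m$ and

$$\omega\ge\gamma_m(\Sigma^{1/2}K_c)\longrightarrow\gamma_m(K_c)>\frac{2^{-m/2}}{3m}.$$

Any sufficiently large $T$ proves the theorem. □

### A.3 Proofs for Section 3.2

Suppose that $\omega>0$ and that the norm is smooth. Then $C\supseteq\Theta$ has nonempty interior and contains a basis of $\mathbb R^m$. Each feature is thus a linear combination of convex Lipschitz functions. By (F3), for almost every $x\in D$ there are symmetric matrices $H_\theta(x)$, linear in $\theta$, such that

$$U_y\theta=U_x\theta+H_\theta(x)(y-x)+o(|y-x|)\qquad(y\to x,\ y\in D).$$

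Call such points *regular*. At a regular point, $H_\theta(x)\succeq0$ for every $\theta\in C$, because $\nabla f_\theta$ is monotone.

**Lemma A2.** *Suppose that the norm is Euclidean and $\omega>0$. Then $U_x^\top U_x=I$ for all $x\in D$. At each regular point $x$, the matrices $H_\theta(x)$, $\theta\in\mathbb R^m$, commute.*

This is a nonsmooth analogue of the classical fact that a Euclidean submanifold with flat normal bundle has commuting shape operators.

*Proof.* By Lemma 1(ii), the quadratic forms $\theta\mapsto|U_x\theta|^2$, $x\in D$, agree on $\Theta$. Since $\Theta$ has positive measure, they agree everywhere. The normalization gives $U_x^\top U_x=I$. In particular, $\varphi$ is $1$-Lipschitz.

Let $\theta\in C$, $z\in D$ and $t>0$. The vector $\varphi(z+tU_z\theta)-\varphi(z)$ has length at most $t|\theta|$. By convexity of $f_\theta$, its inner product with $\theta$ is at least $t|\theta|^2$. Therefore

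$$\varphi(z+tU_z\theta)=\varphi(z)+t\theta.$$

For $\eta\in C$ and $y\in D$, convexity of $f_\eta$ now gives

$$f_\eta(z)+t\eta^\top\theta\ge f_\eta(y)+(U_y\eta)^\top(z-y+tU_z\theta).$$

Dividing by $t$ and letting $t\to\infty$, we obtain

$$(U_y\eta)^\top U_z\theta\le\eta^\top\theta=(U_y\eta)^\top U_y\theta.\tag{A3}$$

Let $x$ be regular, and let $y_1,\dots,y_r\in D$, with $y_{r+1}=y_1$. Sum (A3) around this cycle. Since the increments of $U_{y_k}\theta$ sum to zero,

$$\sum_{k=1}^r(U_{y_k}\eta-U_x\eta)^\top(U_{y_{k+1}}\theta-U_{y_k}\theta)\le0.$$

Given any closed polygon with vertices $z_1,\dots,z_r$, choose $y_k=x+sz_k+o(s)$ in the dense set $D$. Divide by $s^2$ and let $s\downarrow0$. This gives

$$\sum_{k=1}^rz_k^\top B(z_{k+1}-z_k)\le0,\qquad B=H_\eta(x)H_\theta(x).$$

Let the polygons approach the unit circle in the $(i,j)$ coordinate plane. The sums tend to $\pm\pi(B_{ij}-B_{ji})$, according to the orientation. Both limits are nonpositive, so $B$ is symmetric. This means that $H_\eta(x)$ and $H_\theta(x)$ commute. Since $C$ spans $\mathbb R^m$, the lemma follows. □

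**Lemma A3.** *Suppose that the norm is $\ell_a$, $1<a<\infty$, that $b=a/(a-1)$ is not an integer, and that $\omega>0$. Then the matrices $H_\theta(x)$ commute at each regular point $x$.*

*Proof.* We first show that if $\beta_1,\dots,\beta_r$ are nonzero and pairwise nonparallel, and $\sum_kc_k|\beta_k^\top\theta|^b$ vanishes on a set of positive measure, then all $c_k$ are zero.

By analyticity, the sum vanishes near some $\theta$ with all $\beta_k^\top\theta\ne0$. Choose $\eta$ so that the numbers $\lambda_k=\beta_k^\top\eta/\beta_k^\top\theta$ are distinct. Then $\sum_kc_k|\beta_k^\top\theta|^b(1+\lambda_kt)^b=0$ for small $t$. No binomial coefficient $\binom bj$ vanishes, so $\sum_kc_k|\beta_k^\top\theta|^b\lambda_k^j=0$ for all $j\ge0$. The Vandermonde determinant gives $c_k=0$.

By Lemma 1(ii), for $\theta\in\Theta$ the sum $\sum_j|\partial_j\varphi(y)^\top\theta|^b$ does not depend on $y\in D$. Compare $y$ with a fixed $y_0\in D$. By the independence just proved, each nonzero $\partial_j\varphi(y)$ is parallel to one of the nonzero vectors $\partial_l\varphi(y_0)$. So all partial derivatives of $\varphi$ lie in a fixed finite union $\Lambda$ of lines through $0$.

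Let $x$ be regular, and define $h_{jl}\in\mathbb R^m$ by $H_\theta(x)_{jl}=h_{jl}^\top\theta$. For $y\in D$ near $x$, the difference $\partial_j\varphi(y)-\partial_j\varphi(x)$ lies in $\Lambda$. Indeed, either the second vector is zero, or both lie on the same line. Passing to the limit shows that the subspace spanned by $h_{j1},\dots,h_{jn}$ lies in $\Lambda$, hence in one of its lines $L_j$.

Since $h_{jl}=h_{lj}$, we get $h_{jl}=0$ whenever $L_j\ne L_l$. Grouping the indices by their lines makes $H_\theta(x)$ block diagonal. Each block is a fixed matrix times a linear function of $\theta$, so the matrices commute. □

**Proof of Proposition 1.** Let $\mathcal S$ be the set of finite sums of linear maps

$$\theta\mapsto(\alpha^\top\theta)\,vv^\top,\qquad\alpha\in C^*,\ v\in\mathbb R^n.$$

Let $\mathcal T$ be the set of finite sums of matrices $\alpha\beta^\top$ with $\alpha,\beta\in C^*$.

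Both are closed convex cones. This is trivial if $C^*=\{0\}$. Otherwise fix $\theta^\circ\in\operatorname{int}C$, and normalize the generators by $\alpha^\top\theta^\circ=\beta^\top\theta^\circ=|v|=1$. In each case they form a compact subset of an affine hyperplane that misses $0$, and such a set generates a closed convex cone.

Let $\mathbf H=(D^2\varphi_1,\dots,D^2\varphi_m)$ be the distributional Hessian of $\varphi$. We regard it as a measure whose values are linear maps from $\mathbb R^m$ to symmetric matrices. We show that its density lies in $\mathcal S$.

*The absolutely continuous part.* At a regular point, Lemma A2 or A3 gives a common orthonormal eigenbasis $v_1,\dots,v_n$. Thus

$$H_\theta(x)=\sum_k(\alpha_k^\top\theta)\,v_kv_k^\top.$$

This matrix is positive semidefinite for $\theta\in C$, so each $\alpha_k$ lies in $C^*$.

*The singular part.* Apply (F4) to the map $x\mapsto U_x$. Almost everywhere for the singular part, the density of $\partial_l\partial_j\varphi_i$ has the form $M_{ij}v_l$ with $|v|=1$. Symmetry gives $M_{ij}v_l=M_{il}v_j$. Multiplying by $v_l$ and summing over $l$ shows that $M_{ij}=\alpha_iv_j$ for some $\alpha\in\mathbb R^m$. The density is therefore $\theta\mapsto(\alpha^\top\theta)vv^\top$. Convexity of $f_\theta$, for $\theta$ in a countable dense subset of $C$, gives $\alpha\in C^*$ almost everywhere.

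*Smoothing.* For a convex Lipschitz function, the total variation of the Hessian is bounded by the Laplacian. Testing the Laplacian against a cutoff shows that its mass on a ball of radius $R$ is $O(R^{n-1})$. We may therefore convolve $\mathbf H$ with a Gaussian density. Since $\mathcal S$ is a closed convex cone, the map $\theta\mapsto H^t_\theta(x)$ belongs to $\mathcal S$ for all $t>0$ and all $x$.

Write $H^t_\theta(x)=\sum_k(\alpha_k^\top\theta)v_kv_k^\top$ with $\alpha_k\in C^*$, where the $v_k$ need no longer be orthogonal. Then

$$\operatorname{tr}\big[H^t_\theta(x)H^t_\eta(x)\big]=\theta^\top\Big(\sum_{k,l}(v_k^\top v_l)^2\,\alpha_k\alpha_l^\top\Big)\eta.$$

The matrix in parentheses belongs to $\mathcal T$. By (A1), $Q$ is an integral of such matrices, so $Q\in\mathcal T$. □

**Proof of Theorem 4.** We may assume that $Q\ne0$, that all $\alpha_j,\beta_j$ are nonzero, and that $C$ has nonempty interior. Then $\alpha_j^\top\theta$ and $\beta_j^\top\theta$ are positive on $\operatorname{int}C$.

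By inner approximation, it suffices to bound $\gamma_m(K)$ when $K$ is the cone generated by a compact convex subset of $\operatorname{int}C$ with nonempty interior. The base $K^\flat=\{\theta\in K:\alpha_1^\top\theta=1\}$ is compact and convex.

*Step 1: splitting the products.* For $\theta\in K^\flat$, define

$$t_j=\Big(\frac{\beta_j^\top\theta}{\alpha_j^\top\theta}\Big)^{1/2},\qquad w_j=\frac{t_j\alpha_j+\beta_j/t_j}2,\qquad d_j=\frac{t_j\alpha_j-\beta_j/t_j}2.$$

Then $w_j\in C^*\setminus\{0\}$ and $d_j^\top\theta=0$. Since $Q$ is symmetric, $Q=\sum_j(w_jw_j^\top-d_jd_j^\top)$. Set

$$M=M(\theta)=I+\sum_jd_jd_j^\top=(I-Q)+\sum_jw_jw_j^\top.\tag{A4}$$

The matrix $M$ depends continuously on $\theta$, and it satisfies $M\succeq I$ and $M\theta=\theta$.

*Step 2: choosing $\theta$.* Let $Y$ be centered Gaussian with covariance $M(\theta)^{-1}$, and put $\mu(\theta)=\mathbb E[Y\mathbb 1_K(Y)]$. This vector lies in $K$, satisfies $\alpha_1^\top\mu(\theta)>0$, and is continuous in $\theta$. By Brouwer's theorem, the map $\theta\mapsto\mu(\theta)/\alpha_1^\top\mu(\theta)$ has a fixed point in $K^\flat$. Fix this point, so that $\mu(\theta)=c\theta$ for some $c>0$.

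*Step 3: comparing Gaussian measures.* The function $\Psi(z)=\mathbb P(Y+z\in K)$ is positive and smooth, and it is log-concave by (F1). Differentiating the density of $Y+z$ gives

$$\nabla\Psi(0)=M\mu(\theta)=c\theta.$$

Log-concavity now implies $\Psi(z)\le\Psi(0)$ whenever $\theta^\top z=0$.

Let $W$ be centered Gaussian with covariance $I-M^{-1}$, independent of $Y$. Then $Y+W$ is standard Gaussian. Since $M\theta=\theta$, we have $\theta^\top W=0$ almost surely. Hence

$$\gamma_m(K)=\mathbb E\,\Psi(W)\le\Psi(0)\le\gamma_m\{x:u_j^\top x\ge0\text{ for all }j\},\qquad u_j=M^{-1/2}w_j.\tag{A5}$$

*Step 4: applying Brascamp–Lieb.* By (A4),

$$\sum_ju_ju_j^\top=I-M^{-1/2}(I-Q)M^{-1/2}\preceq I.$$

In (F2), take $e_j=u_j/|u_j|$ and $c_j=|u_j|^2$, and let $g_j$ be the standard normal density times $\mathbb 1_{[0,\infty)}$. Complete the decomposition of the identity with eigenvectors of $I-\sum_ju_ju_j^\top$, and assign them the full normal density. This bounds the right side of (A5) by $2^{-\sum_j|u_j|^2}$.

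Finally, $M^{-1}\preceq I$ and $I-Q\succeq0$ give

$$\sum_j|u_j|^2=m-\operatorname{tr}\big[M^{-1}(I-Q)\big]\ge m-\operatorname{tr}(I-Q)=\operatorname{tr}Q.\qquad\square$$

**Proof of Theorem 3.** We may assume $\omega>0$. Lemma 1(iii), Proposition 1 and Theorem 4 give

$$\omega\le\gamma_m(C)\le2^{-\operatorname{tr}Q}=2^{-\nu}.$$

The model in the statement is normalized and has $\nu=k$. For every $\theta$, we have $\|\nabla f_\theta\|_b=\|\theta\|_b$ almost everywhere. The loss $f_\theta$ is convex exactly when $\theta_1,\dots,\theta_k\ge0$. Lemma 1 gives $\omega=2^{-k}$. This computation is valid for every $a\in(1,\infty)$. □

### A.4 Proofs for Sections 3.3 and 4

**Proof of Proposition 2.** Write $x=(x_0,x^1,\dots,x^k)\in\mathbb R\times(\mathbb R^r)^k$. Take $\varphi_0(x)=x_0$ and $\varphi_i(x)=\|x^i\|_1/\sqrt r$ for $1\le i\le k$. This model is normalized and has $\nu=k$.

Suppose that $|\theta_0|\ge\max_{i\ge1}|\theta_i|/\sqrt r$. Then $\mathrm{Lip}(f_\theta)=|\theta_0|$ for the $\ell_1$-norm, and adding $t$ to $x_0$ changes $f_\theta$ by $t\theta_0$. So both $f_\theta$ and $-f_\theta$ satisfy (3). The Gaussian measure of these weights tends to $1$ as $r\to\infty$. □

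**Proof of Corollary 1.** By Huang et al. (2026, Theorem 6 and equation (32)), $\theta$ admits exact regularization if and only if $f_\theta$ satisfies (3), and then $c=\|h'\|_q\,\mathrm{Lip}(f_\theta)$. The bounds follow from Theorems 1 and 3.

In the Euclidean case with $\omega>0$, Lemma A2 gives $|\nabla f_\theta|=|\theta|$ almost everywhere, for every $\theta$. Hence $\mathrm{Lip}(f_\theta)=|\theta|$, and $\Theta=C$ by Lemma 1. □
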